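\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\src}[1]{\widehat\theta^{(#1)}}

\title{The price of parameter transfer for a sample mean\\ when only a finite variance is assumed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning by model averaging is meant to exploit external estimates without doing worse than the target data alone. We ask how far this can be guaranteed when the target-only estimator is a mean of $n$ i.i.d.\ vectors and nothing is assumed beyond a finite variance. This covers least squares on independent repeated cross-sections with a fixed design, arbitrary spatial dependence and a misspecified mean. Call an estimator useful if it removes a fixed fraction, say $1/20$, of the Gaussian risk whenever the target is close to a source. Define its harm as its largest relative increase in risk over all distributions. With one source and dimension at least three, we prove that the least harm of a useful estimator is of exact order $1/(n\log n)$, uniformly in the dimension. Model averaging cannot attain this rate: with one source, or few sources relative to the dimension, every useful choice of data-dependent weights has harm bounded away from zero. The estimator that we construct has harm $O\{1/(n\log n)\}$ for any number of arbitrary independent sources. Under moment and small-ball conditions, it also asymptotically matches the best fixed weights, provided the effective rank of the noise is large relative to the number of sources.
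\end{abstract}

\section{Introduction}

An economist who fits a model to a small sample often has estimates of the same model from other regions or studies. Parameter-transfer methods use such source estimates to improve on the target-only estimator (Li et al., 2022). Their main hazard is negative transfer, in which the combined estimator has a larger risk than the one that ignores the sources.

Jiang, Li and Zhang (2025), building on Hansen (2007) and Hu and Zhang (2023), average target and source predictions with weights chosen by a Mallows-type criterion. Their method, GTLMMA, uses only the source estimates and needs no model to be correct. For linear estimators, its criterion is justified by second moments alone. They prove asymptotic optimality under misspecification and infer protection against negative transfer. In their regime, however, approximation error dominates estimation error, so the theorem does not tell us what transfer does to the latter. This leaves a basic question. If we know only that the target distribution has a finite variance, can we gain from good sources and still be protected against loss?

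Under normality the answer is yes when the effective dimension exceeds two (Stein, 1956; James and Stein, 1961; Bock, 1975). Green and Strawderman (1991), Rosenman et al.\ (2023), Wang and Lin (2026) and Jing et al.\ (2026) develop shrinkage methods for combining estimates. Beyond normality, Hansen (2016) and Cheng et al.\ (2019) prove asymptotic dominance over regular families, while Fathi et al.\ (2022) and Blanchard et al.\ (2024) give high-dimensional risk bounds under conditions on the noise. In the other direction, sample proportions and means are admissible in discrete and nonparametric problems (Johnson, 1971; Meeden et al., 1985), so complete protection should not be expected. Trading worst-case risk for a local gain is a classical idea in parametric models (Hodges and Lehmann, 1952; Bickel, 1984; Armstrong et al., 2025). We are not aware of a result that determines the cost of the Stein gain over all distributions with a finite variance, or even shows that this cost tends to zero.

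We answer the question when the target-only estimator is a sample mean. There are three contributions.

First, we construct an estimator whose risk is at most $1+C/(n\log n)$ times the target-only risk. This holds for every distribution with a finite variance, every dimension and every collection of sources independent of the target sample. Its worst case is thus equivalent to discarding $C/\log n$ of one observation. Under moment, small-ball and effective-rank conditions, the same estimator satisfies the Gaussian James--Stein oracle inequality up to a negligible term.

Second, we show that $1/(n\log n)$ is the best possible order. Every estimator that gains a fixed fraction of the Gaussian risk near a source must lose at least this much under some other distribution. The bound is explicit and holds for all sample sizes and dimensions.

Third, we show that no weight choice criterion has a vanishing worst-case loss. If there is one source, or few sources relative to the dimension, every model averaging estimator with such a gain increases the risk by a fixed factor under some distribution, however large $n$ is. This applies to Mallows weights, cross-validation weights and pretests alike.

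Section~2 gives the setting, the estimator and examples. Section~3 states the main results, Section~4 gives two extensions, and Section~5 discusses limitations. All proofs are in the appendices.

\medskip
\noindent\textbf{Notations.}\quad We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\ip{\cdot}{\cdot}$ for the inner product. Logarithms are natural. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the choices fixed at the start of Section~2.2, and may change from line to line.

\section{Model setting and transfer methodology}

\subsection{Model setting}

The target sample consists of i.i.d.\ vectors $\xi_1,\dots,\xi_n\in\mathbb R^p$ with unknown distribution $P$, mean $\theta$ and covariance matrix $\Omega$. The target-only estimator is $\src0=\bar\xi=n^{-1}\sum_i\xi_i$. We also have source estimates $\src1,\dots,\src K\in\mathbb R^p$. They are independent of the target sample but otherwise arbitrary, and we condition on them throughout.

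An estimator $\widehat\theta$, possibly randomized, has risk $R_P(\widehat\theta)=\E\|\widehat\theta-\theta\|^2$. The target-only risk is $R_P^0=\tr(\Omega)/n$. The \emph{harm} of $\widehat\theta$ is its worst relative negative transfer,
\[
H(\widehat\theta)=\sup_{P:\;0<\tr\Omega<\infty}\frac{R_P(\widehat\theta)}{R_P^0}-1 .
\]
The sample mean has no harm but ignores the sources, so we also need a measure of gain. For $\gamma\in(0,1)$, call $\widehat\theta$ \emph{$\gamma$-useful} if
\[
R_P(\widehat\theta)\le(1-\gamma)R_P^0\quad\text{for all }P=N(\theta,I_p)\text{ with }\|\theta-\src1\|^2\le p/n .
\]
This asks for a gain only when the noise is Gaussian and the first source is at least as accurate as the sample mean. Equal weights on $\src0$ and $\src1$ achieve $\gamma=1/2$.

For real weights $\omega=(\omega_0,\dots,\omega_K)$ summing to one, let $\widehat\theta(\omega)=\sum_{k=0}^K\omega_k\src k$. A \emph{model averaging estimator} is any $\widehat\theta(\widehat\omega)$, where $\widehat\omega$ may depend on the data in any way. In this setting GTLMMA minimizes
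\[
\|\bar\xi-\widehat\theta(\omega)\|^2+2\omega_0\tr(\widehat\Omega)/n
\]
over nonnegative weights, where we take $\widehat\Omega$ to be the sample covariance matrix. For $K=1$, it moves $\bar\xi$ toward the source by the fraction $\min\{1,n^{-1}\tr(\widehat\Omega)/\|\bar\xi-\src1\|^2\}$.

\subsection{Limited-translation Mallows transfer}

Our estimator subtracts a Mallows-type correction from $\bar\xi$. The correction is computed without the outlying observations, and these observations limit its length. The sample mean itself is never trimmed.

Fix $d>2$ and $r>2$ with $(d-2)(r-2)>2$, for example $d=3$ and $r=5$. These numbers describe the distributions under which we seek efficiency. They do not restrict the distributions under which the harm is controlled. The condition is equivalent to $1/\{2(r-1)\}+1/d<1/2$, so we can fix constants satisfying
\begin{gather*}
2<\kappa<d,\qquad \alpha>\frac1{2(r-1)},\qquad \beta>\frac1\kappa,\qquad \frac1d<a_0<a_1<\frac1\kappa,\\
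0<\nu<\min\Big\{\frac12-\alpha-\beta,\ 2\beta-\frac2\kappa,\ \frac\alpha2\Big\}.
\end{gather*}
Fix also an integer $J\ge2+6/\nu$ and a smooth nonincreasing function $\varphi$ that equals one on $(-\infty,a_0]$ and zero on $[a_1,\infty)$. Put $c_0=(1-\kappa a_1)/2$ and $M=n^{1-\alpha}$. Let $\psi(x)=x$ for $x\ge1$ and $\psi(x)=(1+x^2)/2$ for $0\le x\le1$.

\emph{Step 1: centering.} Let $\mathcal E$ be the span of the differences $\src k-\src1$, $1\le k\le K$, and let $\Pi$ be the orthogonal projection on $\mathcal E^\perp$. Set $z_i=\Pi(\xi_i-\src1)/n$.

\emph{Step 2: the correction.} Given a radius $\rho\ge0$ and a finite list of vectors $z_i$, put $\tau=n^\alpha\rho$. Split the indices into $\mathcal A=\{i:\|z_i\|\le\tau\}$ and the outliers $\mathcal O=\{i:\|z_i\|>\tau\}$. Define
\begin{gather*}
b=\sum_{i\in\mathcal A}z_i,\qquad S=\sum_{i\in\mathcal A}z_iz_i^\top,\\
D=\|b\|^2,\quad v=\tr S,\quad s=\|S\|,\quad T=v-2s,\quad U=D+v .
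\end{gather*}
The outliers enter only through the index
\begin{equation}\label{eta}
\eta=\int_0^\infty\min\Big\{1,\ \frac1M\sum_{j\in\mathcal O}e^{-x\|z_j\|}\Big\}\,dx .
\end{equation}
Let $a=(s+n^{-2\beta}D+n\rho^2/\log n)/v$. If $v=0$ or $a\ge a_1$, the correction is $G=0$. Otherwise it is
\begin{equation}\label{G}
G=\varphi(a)^J\lambda\,b,\qquad
\frac1\lambda=\psi\Big(\frac DT\Big)+\frac{(U/v)^{\kappa/2}}{\log n}+\frac{c_0}{24}\,\eta\sqrt U .
\end{equation}

\emph{Step 3: averaging.} Let $G^{[l]}$ be the correction computed from the radius $\|z_l\|$ and the list $(z_i)_{i\ne l}$. The estimator is
\[
\widetilde\theta=\bar\xi-\frac1n\sum_{l=1}^nG^{[l]} .
\]
For $n$ below the constant $n_0$ of Lemma~\ref{lem:key}, we set $\widetilde\theta=\bar\xi$.

The first term of $1/\lambda$ gives a smoothed Mallows weight, with Bock's (1975) adjustment of the trace. The second makes the correction decay faster when the sources are far away. The factor $\varphi(a)^J$ turns transfer off when, among other things, the noise is concentrated in too few directions.

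The third term gives $\|G\|\le C/\eta$. Limiting the length of a correction is an idea of Efron and Morris (1971). What is new here is the limit itself. If there are $m\gg M$ outliers of length $t$, then $1/\eta$ is about $t/\log(m/M)$. The correction therefore fades slowly as outliers accumulate, and the gain from shrinkage pays for this fading.

\subsection{Illustrative specifications}

\begin{example}[Repeated cross-sections]
Let $y_1,\dots,y_n$ be i.i.d.\ response vectors observed on the same locations, with arbitrary mean $\mu$ and a fixed design $X$ of full column rank $p$. Dependence across locations is unrestricted. For instance, each $y_i$ may follow a spatial autoregression with an unknown weight matrix. Put $\xi_i=(X^\top X)^{-1/2}X^\top y_i$, and identify a coefficient vector $\widehat\delta$ with $\widehat\theta=(X^\top X)^{1/2}\widehat\delta$. Then $\bar\xi$ corresponds to pooled least squares, and
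\[
\|X\widehat\delta-\mu\|^2=\|\widehat\theta-\theta\|^2+\min_\delta\|X\delta-\mu\|^2 .
\]
Thus $R_P$ is the prediction risk in excess of the approximation error.
\end{example}

\begin{example}[Random design with a known second moment matrix]
Let $(x_i,y_i)$ be i.i.d.\ with $\E y_i^2<\infty$, and let $\Sigma_x=\E x_ix_i^\top$ be known and invertible. Put $\xi_i=\Sigma_x^{-1/2}x_iy_i$ and $\widehat\theta=\Sigma_x^{1/2}\widehat\delta$. Then $R_P$ is the out-of-sample risk in excess of that of the best linear predictor. The target-only estimator here uses $\Sigma_x$ and differs from ordinary least squares.
\end{example}

\begin{example}[Mean-group estimation]
Let $\xi_i$ be any square-integrable estimate, possibly nonlinear, computed from the $i$th of $n$ i.i.d.\ clusters. Then $\bar\xi$ is the mean-group estimator (Pesaran and Smith, 1995), and the estimand is $\theta=\E\xi_i$.
\end{example}

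\section{Theoretical properties}

\subsection{Protection against negative transfer}

The first result needs no assumption beyond those of Section~2.1.

\begin{theorem}\label{th:safe}
There is a constant $C$ such that, for all $n\ge2$, all $p$ and $K$, and all source estimates,
\[
H(\widetilde\theta)\le\frac{C}{n\log n}.
\]
\end{theorem}

For large $n$, Theorem~\ref{th:safe} gives $R_P(\widetilde\theta)\le\tr(\Omega)/(n-C/\log n)$ for every $P$. In particular, transfer with $n$ observations is then never worse than the target-only estimator with $n-1$. The distribution may be skewed, heavy-tailed, discrete or singular, and may depend on $n$ and on the sources.

\subsection{Asymptotic optimality}

We next show that this protection does not sacrifice the gain from transfer. Let $\Sigma=\Pi\Omega\Pi$, and let $\Delta=\|\Pi(\theta-\src1)\|^2$ be the squared distance from $\theta$ to the affine hull of the sources.

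\begin{assumption}\label{as}
(i) $\tr\Sigma\ge d\|\Sigma\|>0$. (ii) $\E\|\Pi(\xi_1-\theta)\|^r\le c_1(\tr\Sigma)^{r/2}$ for a constant $c_1$.
\end{assumption}

Part (i) is the usual effective-rank condition for shrinkage. Part (ii) is a moment condition, in which $r$ may be close to two if $d$ is large. We also use the small-ball probability
\[
\pi_n=\Pr\{\|\Pi(\xi_1-\theta)\|\le(\tr\Sigma)^{1/2}/\log n\}.
\]
It tends to zero whenever $\Pi(\xi_1-\theta)$ has a fixed distribution with no atom at zero.

\begin{theorem}\label{th:oracle}
There is a sequence $\epsilon_n\to0$, depending only on $c_1$ and the choices in Section~2.2, such that under Assumption~\ref{as}
\begin{align}
R_P(\widetilde\theta)&\le R_P^0-\frac{(\tr\Sigma-2\|\Sigma\|)^2}{n(\tr\Sigma+n\Delta)}+(\epsilon_n+\pi_n)R_P^0\label{or1}\\
&\le\inf_\omega R_P\{\widehat\theta(\omega)\}+\frac{(K+3)\|\Omega\|}{n}+(\epsilon_n+\pi_n)R_P^0 .\label{or2}
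\end{align}
The infimum is over all fixed real weights that sum to one.
\end{theorem}

Apart from its last term, \eqref{or1} is the classical Gaussian bound; compare Theorems 2.1 and 2.2 of Jing et al.\ (2026). If $\pi_n\to0$ and $K\|\Omega\|/\tr\Omega\to0$, then $\widetilde\theta$ matches the best fixed weights up to $o(R_P^0)$. For well-conditioned $\Omega$, this allows $K=o(p)$, with no restriction on $p$ relative to $n$. In Example~1, the conclusion holds whether or not the working model is correct.

\subsection{Lower bounds}

The next result shows that the rate in Theorem~\ref{th:safe} cannot be improved.

\begin{theorem}\label{th:lower}
For all $n$, $p$ and $K$, every $\gamma$-useful estimator satisfies
\[
H(\widehat\theta)\ge\frac{\gamma^2}{256\,n\log(2n/\gamma)} .
\]
If $p\le2$, then moreover $H(\widehat\theta)\ge c(\gamma)>0$ for all $n$.
\end{theorem}

The second statement is a quantitative form of Gaussian admissibility in one and two dimensions (Stein, 1956). The first, combined with Theorems~\ref{th:safe} and~\ref{th:oracle}, determines the price of transfer.

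\begin{corollary}\label{cor}
Let $K=1$, $p_0\ge3$ and $0<\gamma<(1-2/p_0)^2/2$. There are positive constants $c$, $C$ and $n_1$, depending only on $\gamma$ and $p_0$, such that for all $n\ge n_1$ and $p\ge p_0$,
\[
\frac{c}{n\log n}\le\inf\{H(\widehat\theta):\widehat\theta\text{ is $\gamma$-useful}\}\le\frac{C}{n\log n}.
\]
In particular, this holds with $\gamma=1/20$ in every dimension $p\ge3$.
\end{corollary}

The rate has a simple informal explanation. Use units in which the Gaussian target-only risk is one. A useful estimator has, at some $\theta$, a bias $B$ of order one toward the source. Now replace an expected number $m$ of observations by a point on the far side of $\theta$, so that each replacement moves $\bar\xi$ by $t$. At $m=n$ there is no noise, so the bias must have vanished. Removing it adds about $2t\,|dB/d\log m|$ to the risk. The gain from shrinkage is at most one, and so pays for a total reduction of order $(\log n)/t$. The permitted loss is about $Hmt^2$ and pays for a reduction of order $Hnt$. Taking $t$ to be a large multiple of $\log n$ forces $H$ to be at least of order $1/(n\log n)$.

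A model averaging estimator faces a further obstacle. Once outliers have moved $\bar\xi$ far from the source, shrinking along the line between them removes almost no noise. The estimator then keeps its bias but has no gain to offset it.

\begin{theorem}\label{th:ma}
For each $\gamma\in(0,1)$ there is $c(\gamma)>0$ with the following property. For all $n$, and all $p$ and $K$ with $K-1\le\gamma^2p/2048$, every $\gamma$-useful model averaging estimator has $H(\widehat\theta)\ge c(\gamma)$.
\end{theorem}

The condition on $K$ always holds for a single source. In that case, for $p\ge7$ and $n\ge2$, GTLMMA is $(1/2-3/p)$-useful. This follows from the James--Stein risk formula, Jensen's inequality and the positive-part improvement (Baranchik, 1964). Its harm therefore does not tend to zero, and no other useful choice of weights can repair this. There is no conflict with Jiang et al.\ (2025), whose optimality theorems concern risks dominated by approximation error.

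\section{Extensions}

\subsection{Exchangeable data}

Theorem~\ref{th:safe} rests on an inequality that holds for every data set. In its prediction form it needs only exchangeability. It therefore also applies to sampling without replacement from a finite population.

\begin{proposition}\label{pr:exch}
If $n\ge2$ and $\xi_1,\dots,\xi_{n+1}$ are exchangeable and square integrable, then
\[
\E\|\widetilde\theta-\xi_{n+1}\|^2\le\E\|\bar\xi-\xi_{n+1}\|^2+\frac{C}{n^2\log n}\,\E\|\xi_1-\xi_2\|^2 .
\]
\end{proposition}

\subsection{Function-valued data}

The proofs of Theorems~\ref{th:safe} and~\ref{th:oracle} and Proposition~\ref{pr:exch} never use the dimension. These results hold unchanged in a separable Hilbert space, and so cover mean curves and kernel mean embeddings.

\section{Discussion}

For a sample mean in dimension at least three, the Stein gain from a source survives the removal of all distributional assumptions except a finite variance. It costs an amount of order $1/\log n$ of one observation, and achieving this requires leaving the class of model averaging estimators.

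Several limitations remain. The constants, including $n_0$ and $c(\gamma)$, are far from optimized. The estimator is designed to establish the rate, and we have not studied its performance in small samples. Corollary~\ref{cor} does not determine the limiting constant or its dependence on $\gamma$. Finally, our results do not cover ordinary least squares with an unrestricted random design, or nonlinear and spatial estimators computed from a single cross-section.

\appendix

\section{A deterministic inequality}

Fix arbitrary vectors $z_0,z_1,\dots,z_n$ and put $\rho=\|z_0\|$. Quantities without a subscript, such as $G$, $\lambda$ and $D$, are computed by Step~2 from $\rho$ and the list $z_1,\dots,z_n$. A subscript $i$ on them means that $z_i$ is omitted from the list. With $\bar z=n^{-1}\sum_{i=1}^nz_i$, define
\begin{gather*}
\Gamma=2\sum_{i=1}^n\ip{\bar z-z_i}{G_i}+\frac2n\sum_{i=1}^n\ip{z_0-z_i}{G_i}-\frac1n\sum_{i=1}^n\|G_i\|^2,\\
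W=\sum_{i=1}^n\|z_i-z_0\|^2 .
\end{gather*}

\begin{lemma}\label{lem:key}
There are constants $n_0$ and $C$ such that, for $n\ge n_0$,
\begin{equation}\label{key1}
\Gamma+\frac{CW}{n\log n}\ge0 .
\end{equation}
If in addition $v>0$ and $a\le a_0$, then
\begin{equation}\label{key2}
\Gamma+\frac{CW}{n\log n}\ge2\lambda T-\lambda^2D-Cv\Big\{\frac{(U/v)^{\kappa/2}}{\log n}+\frac{|\mathcal O|}{M}+n^{-\nu/3}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We take $n$ large throughout. If every $G_i$ vanishes, then $\Gamma=0$ and \eqref{key1} holds. For both claims we may therefore assume that the full list, or one of the shortened lists, has $v>0$ and $a<a_1$.

\emph{Step 1: preliminary bounds.} For that list, $n\rho^2\le v\log n$ and $D\le n^{2\beta}v$. Restoring an omitted vector cannot decrease $v$, and changes $\sqrt D$ by at most $\tau$. Hence the full list satisfies $\tau^2\le n^{2\alpha-1}v\log n$. Since $\nu<1/2-\alpha-\beta$, it also satisfies
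\begin{equation}\label{prelim}
n\rho^2\le v\log n,\qquad D\le4n^{2\beta}v,\qquad \tau\sqrt U\le n^{-\nu}v .
\end{equation}
For $i\in\mathcal A$ we have
\begin{equation}\label{incr}
D_i=D-2\ip{b}{z_i}+\|z_i\|^2,\qquad v_i=v-\|z_i\|^2,\qquad |s_i-s|\le\|z_i\|^2 .
\end{equation}
All these triples lie in the box $\mathcal N$ of nonnegative triples within $3n^{-\nu}v$ of $(D,v,s)$ in each coordinate. By \eqref{prelim}, $a$ varies by $O(n^{-\nu})$ on $\mathcal N$. Thus $a\le a_1+O(n^{-\nu})$ there, and
\begin{equation}\label{rank}
T\ge v-\kappa s\ge c_0v\quad\text{on }\mathcal N .
\end{equation}
In particular, the formula for $\lambda$ makes sense on all of $\mathcal N$. Since $\psi(x)\ge\max(x,1/2)$, for any value of $\eta\ge0$ we have
\begin{equation}\label{lam}
\lambda\le2,\qquad \lambda D\le T,\qquad \lambda U\le3v,\qquad (c_0/24)\lambda\eta\sqrt U\le1 .
\end{equation}

Regard $f=\varphi(a)^J\lambda$ as a function of $(D,v,s)$, with $\rho$ and $\eta$ fixed, and write $f_D$ for its derivative in $D$. At the full list, put
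\[
\bar f=\{\varphi(a)+n^{-\nu}\}^{J-2}\lambda .
\]
Then $f\le\bar f\le C\lambda$, so $\bar f^2U\le C\bar fv$.

By \eqref{rank}, each of the three summands $\Psi$ of $1/\lambda$ satisfies
\[
U|\partial_D\Psi|+U^2|\partial_D^2\Psi|+v|\partial_v\Psi|+v|\partial_s\Psi|\le C\Psi\quad\text{on }\mathcal N .
\]
Second derivatives are understood almost everywhere, which suffices because $\psi'$ is Lipschitz. By \eqref{prelim}, the left side with $a$ in place of $\Psi$ is $O(1)$. It follows that $\lambda$ varies by a bounded factor on $\mathcal N$, and that
\begin{equation}\label{der}
U|f_D|+U^2|\partial_D^2f|+v|\partial_vf|+v|\partial_sf|\le C\bar f\quad\text{on }\mathcal N .
\end{equation}

\emph{Step 2: omitting a vector in $\mathcal A$.} This leaves $\eta$ unchanged. Since $(D_i-D)^2\le9U\|z_i\|^2$, Taylor's theorem with \eqref{incr} and \eqref{der} gives
\[
f_i-f=-2f_D\ip b{z_i}+O(\bar f\|z_i\|^2/v).
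\]
As $G-G_i=fz_i-(f_i-f)(b-z_i)$, we obtain
\[
G-G_i=fz_i+2f_D\ip b{z_i}\,b+O\big(\bar f\sqrt U\,\|z_i\|^2/v\big).
\]
Now use $\|z_i\|\le\tau$, $\sum_{\mathcal A}z_i=b$, $\sum_{\mathcal A}\|z_i\|^2=v$ and \eqref{prelim}. This yields
\begin{gather}
\sum_{i\in\mathcal A}\ip{z_i}{G-G_i}=fv+2f_D\,b^\top Sb+O(n^{-\nu}\bar fv),\label{in1}\\
\Big\|\sum_{i\in\mathcal A}(G-G_i)\Big\|\le C\bar f\sqrt U,\qquad \max_{i\in\mathcal A}\|G-G_i\|\le Cn^{-\nu}\bar f\sqrt U .\label{in2}
\end{gather}

\emph{Step 3: omitting an outlier.} This changes only $\eta$. Write $m=|\mathcal O|$, $t_j=\|z_j\|$ and $F(x)=\sum_{j\in\mathcal O}e^{-xt_j}$. From \eqref{eta},
\[
0\le\eta-\eta_j\le\frac1M\int_0^\infty e^{-xt_j}\,\mathbf 1\{F(x)\le M+1\}\,dx .
\]
Since $t_j>\tau$ and $\sum_jt_je^{-xt_j}=-F'(x)$, this gives
\begin{equation}\label{tilt}
\eta-\eta_j\le\frac1{M\tau},\qquad \sum_{j\in\mathcal O}(\eta-\eta_j)\le2\eta,\qquad \sum_{j\in\mathcal O}t_j(\eta-\eta_j)\le\min\Big\{2,\frac mM\Big\}.
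\end{equation}
The definition of $\lambda$ gives the exact identity
\[
G_j-G=\Big(\frac{\lambda_j}{\lambda}-1\Big)fb,\qquad \frac{\lambda_j}{\lambda}-1=\frac{c_0}{24}\lambda_j\sqrt U\,(\eta-\eta_j).
\]
Because $\lambda_jU\le3v$ and $v\le n\tau^2$, the first bound in \eqref{tilt} shows that $0\le\lambda_j/\lambda-1\le3\sqrt n/M\le n^{-\nu}$. The other two bounds, with \eqref{lam},. then give
\begin{gather}
\sum_{j\in\mathcal O}t_j\|G_j-G\|\le\frac{c_0}{8}\,fv\min\Big\{2,\frac mM\Big\},\label{out1}\\
\sum_{j\in\mathcal O}\|G_j-G\|\le4f\sqrt U,\qquad \max_{j\in\mathcal O}\|G_j-G\|\le n^{-\nu}f\sqrt U .\label{out2}
\end{gather}

\emph{Step 4: collecting terms.} Let $\Lambda=n^{-1}\sum_{\mathcal O}t_j$. Then $\|\bar z\|\le\tau+\Lambda$ and $n^{-1}\sum_i\|z_0-z_i\|\le2\tau+\Lambda$. Since $\sum_i(\bar z-z_i)=0$,
\[
\sum_i\ip{\bar z-z_i}{G_i}=\sum_i\ip{z_i}{G-G_i}-\Big\langle\bar z,\sum_i(G-G_i)\Big\rangle .
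\]
Moreover, \eqref{in2} and \eqref{out2} give $\|G_i\|\le C\bar f\sqrt U$ and $\|G_i\|^2\le f^2D+Cn^{-\nu}\bar fv$. Combining \eqref{prelim} with \eqref{in1}--\eqref{out2}, we get
\begin{equation}\label{collect}
\Gamma\ge2fv+4f_D\,b^\top Sb-f^2D-\frac{c_0}{4}fv\min\Big\{2,\frac mM\Big\}-Cn^{-\nu}\bar fv-C\bar f\sqrt U\Lambda .
\end{equation}

\emph{Step 5: the term that determines the rate.} Let $Q=\sum_{\mathcal O}t_j^2$, so that $\Lambda^2\le mQ/n^2$. If $m\le n^{1-\alpha/2}$, then, because $\nu<\alpha/2$,
\[
2\bar f\sqrt U\Lambda\le n^{-\nu}\bar f^2U+n^{\nu}\Lambda^2\le Cn^{-\nu}\bar fv+\frac{Q}{n\log n}.
\]
Suppose instead that $m>n^{1-\alpha/2}$. Jensen's inequality gives $F(x)\ge m\exp(-xn\Lambda/m)$, and therefore
\[
\eta\ge\frac{m}{n\Lambda}\log\frac mM\ge\frac{\alpha m\log n}{2n\Lambda}.
\]
By \eqref{lam},
\[
\bar f\sqrt U\Lambda\le\frac{C\Lambda}{\eta}\le\frac{Cn\Lambda^2}{m\log n}\le\frac{CQ}{n\log n}.
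\]

\emph{Step 6: the Stein term.} Write $f_D=\varphi(a)^J\partial_D\lambda+\lambda\,\partial_D\{\varphi(a)^J\}$. Since $0\le b^\top Sb\le sD\le vD$, the second part contributes $O(\bar fn^{-2\beta}D)$ to \eqref{collect}. If $D\le n^{2\beta-\nu}v$, this is $O(n^{-\nu}\bar fv)$. Otherwise it is $O(\lambda v)$ by \eqref{prelim}, and the choice of $\nu$ gives
\[
\lambda\le n^{-(2\beta-\nu)\kappa/2}\log n\le\frac1{n\log n}.
\]

For the first part, let $w=\lambda(U/v)^{\kappa/2}/\log n\in[0,1]$ be the share of the second summand in $1/\lambda$. Since $0\le x\psi'(x)\le\psi(x)$ and $x\le\psi(x)$,
\[
0\le-D\,\partial_D\lambda\le\lambda\{1+(\kappa/2-1)w\},\qquad \lambda D\le(1-w)T .
\]
Using also $f\le\lambda$, we find that
\[
2fv+4\varphi(a)^J(\partial_D\lambda)\,b^\top Sb-f^2D\ge fE,\qquad E=2T-\lambda D-2(\kappa-2)ws .
\]
By \eqref{rank}, $E\ge(1-w)T+2w(v-\kappa s)\ge c_0v$.

\emph{Step 7: conclusion.} If $\varphi(a)\ge n^{-\nu/3}$, then $\bar f\le Cn^{2\nu/3}f$. Otherwise $\bar f\le Cn^{-\nu(J-2)/3}\le Cn^{-2}$. In both cases $n^{-\nu}\bar f\le Cn^{-\nu/3}f+Cn^{-2}$. Hence \eqref{collect} and Steps 5 and 6 give
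\begin{equation}\label{final}
\Gamma\ge f\Big[E-\frac{c_0v}{4}\min\Big\{2,\frac mM\Big\}-Cn^{-\nu/3}v\Big]-\frac{C(v+Q)}{n\log n}.
\end{equation}
For $j\in\mathcal O$ we have $t_j>2\rho$, so $t_j\le2\|z_j-z_0\|$. By \eqref{prelim},
\[
\sum_{i\in\mathcal A}\|z_i-z_0\|^2\ge v-2\rho\sqrt D\ge v/2 .
\]
Thus $v+Q\le4W$. The bracket in \eqref{final} is at least $(c_0/2-Cn^{-\nu/3})v\ge0$, which proves \eqref{key1}. When $a\le a_0$ we have $f=\lambda\le2$, and \eqref{final} gives \eqref{key2}.
\end{proof}

\section{Proofs of the upper bounds}

\subsection{Proof of Proposition~\ref{pr:exch} and Theorem~\ref{th:safe}}

We use leave-one-out symmetrization, as in Forster and Warmuth (2002). Only $n\ge n_0$ needs proof. Relabel the sample as $\xi_0,\dots,\xi_{n-1}$ and the new observation as $\xi_n$, and put $z_i=\Pi(\xi_i-\src1)/n$.

The correction that takes its radius from $\xi_0$ is $G_n$ in the notation of Appendix~A. It lies in the range of $\Pi$, and is square integrable because $\|G_n\|^2\le2v_n$. Since $\Pi(\bar\xi-\xi_n)=n(\bar z-z_n)+z_0-z_n$,
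\[
\|\bar\xi-\xi_n\|^2-\|\bar\xi-G_n-\xi_n\|^2=2\ip{n(\bar z-z_n)+z_0-z_n}{G_n}-\|G_n\|^2 .
\]
By exchangeability, the right side has expectation $\E\Gamma$. The estimator $\widetilde\theta$ averages $n$ estimators, each with the same expected loss as $\bar\xi-G_n$. Convexity gives
\begin{equation}\label{sym}
\E\|\bar\xi-\xi_n\|^2-\E\|\widetilde\theta-\xi_n\|^2\ge\E\Gamma .
\end{equation}
Proposition~\ref{pr:exch} follows from \eqref{key1} and $\E W\le\E\|\xi_1-\xi_2\|^2/n$. For i.i.d.\ data, the left side of \eqref{sym} equals $R_P^0-R_P(\widetilde\theta)$, and $\E W=2\tr(\Sigma)/n\le2R_P^0$. This proves Theorem~\ref{th:safe}. \qed

\subsection{Proof of Theorem~\ref{th:oracle}}

The estimator is scale equivariant, so normalize $\tr\Sigma=n$. Then $R_P^0\ge1$ and $\E W=2$. Put $s_*=\|\Sigma\|/n\le1/d$ and $T_*=1-2s_*$. By \eqref{sym}, it suffices for \eqref{or1} to show that
\begin{equation}\label{goal}
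\E\Gamma\ge\frac{T_*^2}{1+\Delta}-\pi_n-o(1)
\end{equation}
along every sequence of dimensions, sources and distributions satisfying Assumption~\ref{as}. Passing to subsequences, we may suppose that $\Delta$ is bounded or tends to infinity. In the latter case \eqref{goal} follows from \eqref{key1}. So let $\Delta$ be bounded, in which case $\E(\sqrt n\|z_i\|)^r=O(1)$.

The event
\[
\mathcal B=\{(2\log n)^{-1}\le\sqrt n\,\rho\le(\log n)^{1/4}\}
\]
depends only on $z_0$ and has probability at least $1-\pi_n-o(1)$. Put $\ell=n^\alpha/(2\log n)$ and
\[
\Xi=\sum_{i=1}^n\|z_i\|\,\mathbf 1\{\sqrt n\|z_i\|>\ell\}.
\]
Then $\E\Xi=O(\sqrt n\,\ell^{1-r})=o(1)$, because $\alpha(r-1)>1/2$. On $\mathcal B$, every outlier has $\sqrt n\|z_j\|>\ell$. Therefore, on $\mathcal B$,
\[
\frac{|\mathcal O|}{M}\le\frac{\Xi\sqrt n}{M\ell}=o_p(1),\qquad \eta\le\sum_{j\in\mathcal O}\frac1{M\|z_j\|}\le\frac{\Xi n}{M\ell^2}=o_p(1).
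\]

Let $b^\circ=\sum_{i=1}^nz_i$ and $S^\circ=\sum_{i=1}^nz_iz_i^\top$. On $\mathcal B$, we have $\|b-b^\circ\|\le\Xi$, and $S^\circ-S$ is positive semidefinite with trace at most $\Xi^2$. Also $\E\|b^\circ\|^2=1+\Delta$, and $\E S^\circ-\Sigma/n$ is positive semidefinite with trace $\Delta/n$. The variables $n\|z_i\|^2$ are uniformly integrable. Truncation and Chebyshev's inequality thus show that the trace and the Frobenius norm of $S^\circ-\E S^\circ$ are $o_p(1)$, whatever the dimension. Hence, on $\mathcal B$,
\begin{gather*}
v=1+o_p(1),\qquad s=s_*+o_p(1),\qquad D=\|b^\circ\|^2+o_p(1)=O_p(1),\\
a\le1/d+o_p(1),\qquad \lambda=1/\psi(D/T)+o_p(1).
\end{gather*}

At $\lambda=1/\psi(D/T)$, the quantity $2\lambda T-\lambda^2D$ is at least $\max_{0\le l\le1}(2lT-l^2D)$. Indeed, if $D\ge T$ this $\lambda$ is the unconstrained maximizer, and if $D<T$ it lies between $1$ and $T/D$. Define
\[
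\Phi=\max_{0\le l\le1}\big(2lT_*-l^2\|b^\circ\|^2\big)\in[0,2].
\]
By Lemma~\ref{lem:key}, $\Gamma+CW/(n\log n)$ is always nonnegative, and on $\mathcal B$ it is at least $\Phi-o_p(1)$. Since $\Phi$ is bounded and independent of $\mathcal B$, we obtain $\E\Gamma\ge\Pr(\mathcal B)\,\E\Phi-o(1)$. Taking $l=T_*/(1+\Delta)$ gives $\E\Phi\ge T_*^2/(1+\Delta)$, which proves \eqref{goal}.

To prove \eqref{or2}, project the error of a fixed average by $\Pi$. This gives
\[
R_P\{\widehat\theta(\omega)\}\ge\omega_0^2+(1-\omega_0)^2\Delta\ge\frac{\Delta}{1+\Delta}.
\]
Since $\dim\mathcal E\le K-1$, we have $R_P^0\le1+(K-1)\|\Omega\|/n$. Finally, $T_*^2\ge1-4s_*$ and $s_*\le\|\Omega\|/n$. Combining these bounds proves \eqref{or2}. \qed

\section{Proofs of the lower bounds}

We use the differential-inequality method of Hodges and Lehmann (1951), applied to rare and distant contamination in the spirit of Bahadur and Savage (1956).

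Translate so that $\src1=0$, and multiply the data, the sources and the estimator by $\sqrt{n/p}$. This does not change the harm. Usefulness now means that the risk is at most $1-\gamma$ under $N\{\theta,(n/p)I_p\}$ for $\|\theta\|\le1$, where the target-only risk is one. Write $g=\bar\xi-\widehat\theta$, so that
\begin{equation}\label{gain}
R_P^0-R_P(\widehat\theta)=2\E\ip{\bar\xi-\theta}{g}-\E\|g\|^2 .
\end{equation}
Put $h=\max\{H(\widehat\theta),0\}$. We may assume $h\le1$, since otherwise there is nothing to prove. The triangle inequality then gives $\E\|g\|^2\le9R_P^0$ whenever $0<R_P^0<\infty$.

\subsection{Two supporting lemmas}

\begin{lemma}\label{lem:bias}
Let $\widehat\theta$ be $\gamma$-useful, and let $\mathcal F$ be a subspace of dimension $k<\gamma p$. There is a unit vector $u\perp\mathcal F$ such that $\E\ip ug\ge(\gamma-k/p)/2$ under $N\{u,(n/p)I_p\}$.
\end{lemma}

\begin{proof}
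Let $\mathsf b(\theta)=\E g$ under $N\{\theta,(n/p)I_p\}$. This function is smooth, and differentiating the likelihood gives
\[
\E\{(\bar\xi_j-\theta_j)g_j\}=p^{-1}\partial_j\mathsf b_j(\theta)
\]
in any orthonormal coordinates. The coordinates in $\mathcal F$ can reduce the risk by at most $k/p$. Apply \eqref{gain} to the remaining coordinates. It shows that on the unit ball, the divergence of $\mathsf b$ in these coordinates is at least $p(\gamma-k/p)/2$. By the divergence theorem in $\mathcal F^\perp$, the average of $\ip{u}{\mathsf b(u)}$ over its unit sphere is at least $p(\gamma-k/p)/\{2(p-k)\}$.
\end{proof}

For a unit vector $u$, a number $t\ge1$ and $q\in[0,1]$, define
\[
P_q=(1-q)\,N\{u,(n/p)I_p\}+q\,\delta_{(1+nt)u},\qquad B(q)=\E_{P_q}\ip ug,
\]
where $\delta_x$ is the point mass at $x$.

\begin{lemma}\label{lem:ode}
We have $B(1)=0$, and for $1/(nt^2)\le q\le1$,
\[
B(q)\ge B(0)-\frac{9+\log(nt^2q)}{t}-\frac{htnq}{2}.
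\]
\end{lemma}

\begin{proof}
Let $m$ be the number of observations at the point mass, so $m$ is binomial with parameters $n$ and $q$. Then $\bar\xi-\theta=e+t(m-nq)u$, where $e$ is distributed as $N\{0,(1-m/n)I_p/p\}$ given $m$. Hence
\[
\E\|e\|^2=1-q,\qquad R_{P_q}^0=(1-q)(1+t^2nq).
\]
The conditional distribution of the sample given $m$ does not depend on $q$. Thus $B$ is a polynomial, and $\E\{(m-nq)\ip ug\}=q(1-q)B'(q)$.

For $0<q<1$, the Cauchy--Schwarz inequality and $\E\|g\|^2\le9R_{P_q}^0$ give $|B'(q)|\le3\sqrt{n/q}+3tn$. So $B$ changes by at most $9/t$ between $0$ and $1/(nt^2)$.

Next, since $\E e=0$,
\[
2\E\ip eg-\E\|g\|^2=\E\|e\|^2-\E\|g-e\|^2\le1-q-B(q)^2 .
\]
The left side of \eqref{gain} is at least $-hR_{P_q}^0$. Therefore, for $0<q<1$,
\[
2tq(1-q)B'(q)\ge B(q)^2-(1-q)(1+h+ht^2nq).
\]
Letting $q\to1$ gives $B(1)=0$. Dropping $B(q)^2$ gives $-B'(q)\le1/(tq)+htn/2$. Integrating this from $1/(nt^2)$ completes the proof.
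\end{proof}

\subsection{Proof of Theorem~\ref{th:lower} and Corollary~\ref{cor}}

Choose $u$ by Lemma~\ref{lem:bias} with $\mathcal F=\{0\}$. Lemma~\ref{lem:ode} at $q=1$ gives
\[
\frac\gamma2\le\frac{9+\log(nt^2)}{t}+\frac{htn}{2}.
\]
Put $L=\log(2n/\gamma)\ge\log2$ and $t=128L/\gamma$. Then
\[
9+\log(nt^2)\le9+2\log64+2\log L+2L\le32L=\gamma t/4 .
\]
Hence $h\ge\gamma/(2tn)=\gamma^2/(256nL)$, which is the first claim.

For $p\le2$, the Gaussian risk reduction \eqref{gain} is at most $(2/p)\operatorname{div}\mathsf b-\|\mathsf b\|^2$. It is at least $\gamma$ on the unit ball, whose volume exceeds one, and at least $-h$ everywhere. Let $\chi$ be a compactly supported Lipschitz function equal to one on that ball. Multiplying by $\chi^2$, integrating by parts and completing the square gives
\[
\gamma-h\int\chi^2\le4\int\|\nabla\chi\|^2 .
\]
The right side can be made at most $\gamma/2$, by a wide linear cutoff when $p=1$ and a wide logarithmic cutoff when $p=2$. Then $h\ge\gamma/(2\int\chi^2)$, which does not depend on $n$.

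The lower bound in Corollary~\ref{cor} is immediate. For the upper bound, use $\widetilde\theta$ with $d=3$ and $r=5$. Under $N(\theta,I_p)$ with $p\ge3$, Assumption~\ref{as} holds with an absolute constant $c_1$. Markov's inequality gives $\pi_n\le\E(p/\chi_p^2)/\log^2n\le3/\log^2n$. For $\Delta\le p/n$, \eqref{or1} therefore gives a relative risk reduction of at least $(1-2/p)^2/2-o(1)$, uniformly in $p$. So $\widetilde\theta$ is $\gamma$-useful for large $n$, and Theorem~\ref{th:safe} applies. \qed

\subsection{Proof of Theorem~\ref{th:ma}}

Put $\delta=\gamma/4$ and $x_1=16/\delta$. Fix $t\ge x_1$, depending only on $\gamma$, so large that
\[
\frac{9+3\log t}{t}\le\frac\delta4,\qquad 2e^{-t}+\frac{192}{t^2}\le\frac{\delta^2}{64}.
\]
Let $A=1+2t^3e^{x_1t}$. Theorem~\ref{th:lower} handles the finitely many $n<2t$. Assume that $n\ge2t$ and $h\le\delta^2/(64A)$. We derive a contradiction.

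Since $\dim\mathcal E\le\gamma p/2$, Lemma~\ref{lem:bias} gives a unit vector $u\perp\mathcal E$ with $B(0)\ge\delta$. Lemma~\ref{lem:ode} then gives $B(t/n)\ge\delta-\delta/4-ht^2/2\ge\delta/2$.

For $0\le x\le x_1$, let $\widetilde P_x$ have density proportional to $\exp(x\ip u\xi/n)$ with respect to $P_{t/n}$. Explicitly,
\begin{gather*}
\widetilde P_x=(1-q_x)\,N\{(1+x/p)u,(n/p)I_p\}+q_x\,\delta_{(1+nt)u},\\
\frac{q_x}{1-q_x}=\frac{t}{n-t}\exp\Big(xt-\frac{x^2}{2np}\Big).
\end{gather*}
Thus $t\le nq_x\le2te^{x_1t}$, and the target-only risk is at most $A$. With $m$ again counting the observations at the point mass,
\[
\bar\xi=\big[1+x/p+\{t-x/(np)\}m\big]u+e,
\]
where $e$ has the same conditional distribution as in Lemma~\ref{lem:ode}.

Let $\widetilde B(x)=\E_{\widetilde P_x}\ip ug$. This function is smooth, with $\widetilde B'(x)=\E\{\ip{u}{\bar\xi-\theta}\ip ug\}$. Let $e_1$ be the component of $e$ in $\mathcal E$, and $e_2$ its component orthogonal to both $\mathcal E$ and $u$. Then \eqref{gain} gives
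\begin{equation}\label{ma1}
2\widetilde B'(x)+2\E\ip{e_1+e_2}{g}-\E\|g\|^2\ge-hA .
\end{equation}

We now use the model averaging form. All sources lie in $\mathcal E$, so $\Pi g=(1-\widehat\omega_0)\Pi\bar\xi$. Suppose that $m\ge1$. If $\|e\|\le t/4$, then $\|\Pi\bar\xi\|\ge\ip{u}{\bar\xi}\ge t/4$, and
\[
|\ip{e_2}{g}|=|1-\widehat\omega_0|\,\|e_2\|^2\le4\|g\|\,\|e\|^2/t .
\]
If $\|e\|>t/4$, the same bound follows from the Cauchy--Schwarz inequality. Hence $\ip{e_1+e_2}{g}\le Z\|g\|$, where $Z=\|e\|$ if $m=0$ and $Z=\|e_1\|+4\|e\|^2/t$ otherwise. Since $\Pr(m=0)\le e^{-t}$ and $\E\|e\|^4\le3$,
\[
2\E Z^2\le2e^{-t}+\frac{4(K-1)}{p}+\frac{192}{t^2}\le\frac{3\delta^2}{64}.
\]
Insert $2Z\|g\|\le2Z^2+\|g\|^2/2$ and $\E\|g\|^2\ge\widetilde B(x)^2$ into \eqref{ma1}. This gives
\[
2\widetilde B'(x)\ge\frac{\widetilde B(x)^2}{2}-\frac{\delta^2}{16},\qquad 0\le x\le x_1 .
\]
As $\widetilde B(0)\ge\delta/2$, the function $\widetilde B$ is increasing and satisfies $\widetilde B'\ge\widetilde B^2/8$. It follows that
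\[
0<\frac1{\widetilde B(x_1)}\le\frac2\delta-\frac{x_1}{8}=0,
\]
a contradiction. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T.~B., Kline, P., Sun, L. (2025). Adapting to misspecification. \emph{Econometrica} 93.

Bahadur, R.~R., Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

Baranchik, A.~J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Stanford University.

Bickel, P.~J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Annals of Statistics} 12, 864--879.

Blanchard, G., Fermanian, J.-B., Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

Bock, M.~E. (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 3, 209--218.

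Cheng, X., Liao, Z., Shi, R. (2019). On uniform asymptotic risk of averaging GMM estimators. \emph{Quantitative Economics} 10, 931--979.

Efron, B., Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. \emph{Journal of the American Statistical Association} 66, 807--815.

Fathi, M., Goldstein, L., Reinert, G., Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. \emph{Annals of Statistics} 50, 2737--2766.

Forster, J., Warmuth, M.~K. (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences} 64, 76--102.

Green, E.~J., Strawderman, W.~E. (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{Journal of the American Statistical Association} 86, 1001--1006.

Hansen, B.~E. (2007). Least squares model averaging. \emph{Econometrica} 75, 1175--1189.

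Hansen, B.~E. (2016). Efficient shrinkage in parametric models. \emph{Journal of Econometrics} 190, 115--132.

Hodges, J.~L., Lehmann, E.~L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proceedings of the Second Berkeley Symposium}, 13--22.

Hodges, J.~L., Lehmann, E.~L. (1952). The use of previous experience in reaching statistical decisions. \emph{Annals of Mathematical Statistics} 23, 396--407.

Hu, X., Zhang, X. (2023). Optimal parameter-transfer learning by semiparametric model averaging. \emph{Journal of Machine Learning Research} 24.

James, W., Stein, C. (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium} 1, 361--379.

Jiang, F., Li, W., Zhang, X. (2025). Generalized optimal parameter-transfer learning through Mallows-type model averaging. arXiv:2507.14453.

Jing, W., Chen, X., Duan, Y., Wang, K., Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

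Johnson, B.~McK. (1971). On the admissible estimators for certain fixed sample binomial problems. \emph{Annals of Mathematical Statistics} 42, 1579--1587.

Li, S., Cai, T.~T., Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society B} 84, 149--173.

Meeden, G., Ghosh, M., Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. \emph{Annals of Statistics} 13, 811--817.

Pesaran, M.~H., Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{Journal of Econometrics} 68, 79--113.

Rosenman, E.~T.~R., Basse, G., Owen, A.~B., Baiocchi, M. (2023). Combining observational and experimental datasets using shrinkage estimators. \emph{Biometrics} 79, 2961--2973.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proceedings of the Third Berkeley Symposium} 1, 197--206.

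Wang, R., Lin, X. (2026). Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.
\endgroup

\end{document}
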